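# On the Limits of Exactly Consistent Conditionals in Log-Free Softmax Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked models predict a variable from a subset of the others by applying a softmax to the output of a network. The resulting conditionals need not come from any joint distribution. Majid et al. (2025) asked how to parameterize conditionals so that they are consistent and still express rich joints. We prove tight limits on exact consistency for *log-free* networks, those built from semialgebraic operations, exp and erf. This class contains the standard MLPs, RNNs and transformers of every size. We consider $d$ variables with $K$ values each, in two settings. First, suppose that the network is continuous in its weights and consistent for all of their values. If two positions can be masked at once, its joints lie in finitely many exponential families of dimension at most $d(K-1)$, the dimension of the independent model. If three can be masked and $K=2$, each joint is the product of one fixed factor and noisy parities on disjoint blocks. Second, we require consistency only at fitted weights. We determine the exact number of weights needed to represent the conditionals of a positive-measure part of any rationally parameterized model. For mixtures of two product distributions under arbitrary masks, this number is $(K+1)^d-2^d$, although the model has only $2d(K-1)+1$ parameters. Both obstructions disappear when logarithm gates are allowed.

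## 1 INTRODUCTION

Masked language models and masked diffusion models use one network to estimate many conditionals $p(x_i\mid x_S)$. Unless these estimates agree with a single joint distribution, the probability of a sequence depends on the order in which its entries are revealed. Majid et al. (2025) characterized this agreement through path, autoregressive and swap consistency. They also showed that, for binary variables, a logistic function of a sum of embeddings can be consistent only with very restricted joints (their Theorem 4.9).

They left two questions open. Which joints arise when the logistic function is replaced by an MLP, an RNN or a transformer? And can an architecture guarantee consistency while remaining expressive? One might expect the restriction to vanish in a large network, since such a network can memorize the conditionals of any one distribution.

We show that a strong restriction remains at every size. A softmax head needs log-probabilities, and marginalization adds probabilities. Passing between them takes a logarithm, which the usual components of a network do not supply. We call a network *log-free* if it is built from semialgebraic operations, exp and erf. We study exact consistency of such networks on $d$ variables with $K$ values, in two settings.

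First, we consider architectures that are *consistent by design*, that is, for all values of their weights. For continuous log-free architectures, the outcome depends on how many positions can be masked at once. With one mask, every positive joint is attainable. With two, at most $d(K-1)$ degrees of freedom survive (Theorem 3.5). With three masks, binary variables and a connected weight set, the weights can only select and tune noisy parities on disjoint blocks (Theorem 3.7). Both theorems have matching constructions, and neither holds with fewer masks.

Second, we allow the network to be inconsistent at most weights. We ask only that it can be fitted exactly to a positive-measure set of targets from a rationally parameterized model. The least number of weights then equals the rank of the multiplicative group generated by the model's conditional odds (Theorem 4.2). For binary naive Bayes, this number is $2d-1$ with one mask and $2^{d-1}+3(d-1)$ with two.

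**Related Work.** *Compatibility of conditionals* is a classical subject (Brook, 1964; Besag, 1974; Arnold and Press, 1989). Recent work develops tests for it in masked models (Majid et al., 2025; Kim, 2026; Sana et al., 2026) or encourages it through a penalty (Liu et al., 2024). Probabilistic circuits are consistent by construction (Darwiche, 2003; Poon and Domingos, 2011), but they output probabilities directly. The closest impossibility result that we know is Theorem 4.9 of Majid et al. It treats a single linear layer at any consistent choice of weights. No such statement can hold for networks of unrestricted size, so we either quantify over all weights or count them.

Shalizi and Rinaldo (2013) showed that an exponential family is consistent under marginalization only if the increments of its sufficient statistic are independent of the variables already seen. Lemma 3.4 is their argument in our setting. They assume the exponential form, whereas we derive it for arbitrary log-free networks. We then obtain the dimension bound and the binary classification.

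Other limits on softmax models come from the rank of the last layer (Yang et al., 2018) or from counting dimensions (Madden et al., 2024). The former vanish for wide networks. The latter cannot exceed the number of parameters of the target model, which our bounds exceed exponentially. Our main tool is functional transcendence. Without erf gates, Lemma A.1 is a consequence of the theorem of Ax (1971), and our proof follows the method of Ax and of Rosenlicht (1976). Its use in Theorem 3.3 parallels the usual derivation of the Ax–Lindemann theorem.

## 2 PRELIMINARIES

Let $d,K\ge 2$. A *joint* is a strictly positive distribution on $[K]^d$. For $1\le m\le d$, define
$$\mathcal A_m=\{(i,S): i\in[d],\ S\subseteq[d]\setminus\{i\},\ |S|\ge d-m\},\qquad \mathcal R_m=\{R\subseteq[d]: |R|>d-m\}.$$
Thus $\mathcal A_m$ lists the queries with at most $m$ masked positions, counting the target $i$. The sets $\mathcal A_1$ and $\mathcal A_d$ are the sets $\mathcal A_u$ and $\mathcal A_p$ of Majid et al., and their BERT experiment uses $\mathcal A_2$. We write $-i$ for $[d]\setminus\{i\}$.

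We describe positive conditionals $\{f_{i|S}\}_{(i,S)\in\mathcal A_m}$ by their *table* of log-odds,
$$\ell_{i|S}(v,x_S)=\log\frac{f_{i|S}(v,x_S)}{f_{i|S}(1,x_S)}.$$
Tables form a real vector space. We write $\ell(p)$ for the table of the conditionals of a joint $p$, and we call $\ell$ *consistent* if $\ell=\ell(p)$ for some $p$.

For $R\in\mathcal R_m$, let $h_R(x_R)=\log\big(p(x_R)/p(1_R)\big)$, where $1_R$ is the all-ones assignment. For $\ell=\ell(p)$, path recovery (Brook, 1964; Majid et al., 2025, Proposition 3.3) gives
$$h_R(x_R)=\sum_{i\in R}\ell_{i|R\setminus\{i\}}(x_i,x^{(i)}),\qquad \ell_{i|S}(v,x_S)=h_{S\cup\{i\}}(v,x_S)-h_{S\cup\{i\}}(1,x_S).\tag{1}$$
Here $x^{(i)}$ equals $1$ at the positions of $R$ before $i$ and agrees with $x$ at those after $i$, so the sum telescopes. In particular, the conditionals $p(x_i\mid x_{-i})$ determine $p$.

**Definition 2.1 (Log-Free Architecture).** *A log-free circuit is a finite circuit with input $w\in\mathbb R^P$ in which every gate is $\exp$, $\operatorname{erf}$, or a semialgebraic function $\mathbb R^k\to\mathbb R$. A log-free architecture with $P$ weights assigns such a circuit $z_{i|S}(v,x_S;w)$ to every $(i,S)\in\mathcal A_m$, $v$ and $x_S$, and predicts*
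$$f_{i|S}(v,x_S)=\frac{\exp z_{i|S}(v,x_S;w)}{\sum_{u=1}^K\exp z_{i|S}(u,x_S;w)}.$$
*We write $\ell_w$ for its table, and $p_w$ for its joint when $\ell_w$ is consistent.*

A function is semialgebraic if its graph is a finite Boolean combination of sets defined by real polynomial inequalities. Examples are constants, sums, products, maxima, comparisons, quotients and square roots, with the last two set to zero where undefined.

The definition therefore covers ReLU, sigmoid, tanh, SiLU and GELU units, softmax attention, layer normalization, fixed positional encodings and unrolled recurrences. It places no limit on size, depth or dependence on the query. It does not cover softplus units, sinusoids of trainable quantities, or heads other than a single softmax.

## 3 CONSISTENCY BY DESIGN

We begin with architectures that cannot be inconsistent. The proofs for this section are in Appendix B.

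**Definition 3.1 (Consistency by Design).** *Let $W\subseteq\mathbb R^P$ be a nonempty semialgebraic set. An architecture is consistent by design on $W$ if $\ell_w$ is consistent for all $w\in W$. It is continuous if $w\mapsto\ell_w$ is continuous on $W$.*

The main case is $W=\mathbb R^P$. Other choices express constraints such as tied, nonnegative or orthogonal weights.

Consider two variables in $\{\pm1\}$ with $p(x)\propto e^{w_x}$. The log-odds of $x_1$ given $x_2$ is linear in $w$. When $x_2$ is masked, it becomes
$$\log(e^{w_{++}}+e^{w_{+-}})-\log(e^{w_{-+}}+e^{w_{--}}).$$
Sometimes the logarithms cancel. For $p(x)\propto e^{Jx_1x_2}$, every log-odds is $0$ or $\pm2J$. This suggests the following notion.

**Definition 3.2 (Flat Family).** *A flat family is an affine space of tables, all of which are consistent. We identify it with the corresponding set of joints.*

By (1), a flat family is an exponential family of the same dimension. It is realized by logits that are affine in the weights. Our first result says that nonlinear log-free logits can only move within finitely many such families.

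**Theorem 3.3 (Reduction to Flat Families).** *Consider any log-free architecture.*

*(a) Finitely many flat families contain $\ell_w$ for all $w\in\mathbb R^P$ at which $\ell_w$ is consistent, apart from a Lebesgue-null set of $w$.*

*(b) If the architecture is continuous and consistent by design on $W$, then finitely many flat families contain $\ell_w$ for every $w\in W$.*

*(c) If, in addition, $W$ is open and connected and $\ell_w$ is analytic on $W$, then one flat family suffices.*

### 3.1 Two Masks Leave at Most $d(K-1)$ Degrees of Freedom

Write a flat family of dimension $N$ as $\{p_\eta:\eta\in\mathbb R^N\}$, where $\eta\mapsto\ell(p_\eta)$ is affine and injective. Any member can serve as $p_0$. By (1), each $h_R$ is affine in $\eta$. Hence there are functions $T_R$ and $\Lambda_R$ such that
$$p_\eta(x_R)=p_0(x_R)\exp\big(\eta\cdot T_R(x_R)-\Lambda_R(\eta)\big),\qquad R\in\mathcal R_m.\tag{2}$$

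**Lemma 3.4 (Increments Do Not Depend on the Context).** *Let $S\in\mathcal R_m$ and $i\notin S$, and put $\Delta_{i|S}=T_{S\cup\{i\}}-T_S$. The law $\mu_{i|S}$ of $\Delta_{i|S}(X_i,x_S)$ under $X_i\sim p_0(\cdot\mid x_S)$ is the same for all $x_S$.*

This law has at most $K$ support points. All contexts for a given target must therefore share the same $K-1$ or fewer trainable directions.

**Theorem 3.5 (Dimension Bound).** *Let $m\ge2$. Every flat family has dimension at most $d(K-1)$, with equality only for the family of all product distributions. For a continuous log-free architecture that is consistent by design on $W$, the following hold.*

*(a) Its joints lie in finitely many exponential families of dimension at most $d(K-1)$.*

*(b) Suppose that the assumptions of Theorem 3.3(c) hold and that some $p_w$ is uniform. Then for all $w\in W$, $S\in\mathcal R_m$ and $i\notin S$, the vectors $p_w(\cdot\mid x_S)$ for different $x_S$ are permutations of one another.*

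The logits $z_{i|S}(v,x_S;w)=w_{i,v}$, which ignore the context, attain the bound. By comparison, time-inhomogeneous Markov chains form an exponential family of dimension $(K-1)(1+K(d-1))>d(K-1)$. Almost every such chain is therefore at a positive distance from all joints of the architecture.

Part (b) applies to a transformer with unconstrained weights and analytic activations, since a zero last layer gives the uniform distribution. If such a transformer is consistent by design for all masks, the visible tokens can change which token it favors. They cannot change the entropy of its prediction.

### 3.2 Three Masks Leave Only Noisy Parities

For $K=2$ we can describe the attainable joints completely. We identify the alphabet with $\{\pm1\}$ and write $\chi_B(x)=\prod_{j\in B}x_j$.

**Definition 3.6 (Parity Product).** *A noisy parity on a nonempty set $B$ is a distribution $2^{-|B|}(1+\rho\chi_B(x))$ with $|\rho|<1$. A parity product is a product of noisy parities over the blocks of a partition. For $Z\subseteq[d]$ and a positive distribution $q$ on $\{\pm1\}^Z$, let $\mathcal P(Z,q)$ be the set of joints $q(x_Z)\,r(x_{[d]\setminus Z})$ in which $r$ is a parity product.*

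**Theorem 3.7 (Classification for Binary Variables).** *Let $K=2$ and $m\ge3$. If a continuous log-free architecture is consistent by design on a connected set $W$, then there is a single pair $(Z,q)$ such that $p_w\in\mathcal P(Z,q)$ for all $w\in W$. Conversely, every $\mathcal P(Z,q)$ is exactly the set of joints of some ReLU architecture that is consistent by design on all of its weight space.*

The factor $q$ does not depend on the weights, so training cannot change it. If some $p_w$ is uniform, then $q$ is uniform and every $p_w$ is a parity product. This rules out even approximate fitting of simple data.

**Corollary 3.8.** *Under the assumptions of Theorem 3.7, suppose that some $p_w$ is uniform. Let $p$ be the Markov chain on $\{\pm1\}^d$ with $\mathbb E X_j=0$ and $\mathbb E X_jX_{j+1}=\rho\in(0,1)$. Then $d_{\rm TV}(p,p_w)\ge\rho/4$ for all $w\in W$.*

## 4 CONSISTENCY AT FITTED WEIGHTS

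We now drop both continuity and consistency by design. An architecture *represents* a joint $p$ if $\ell_w=\ell(p)$ for some $w\in\mathbb R^P$. A single target can be stored in the constants of a circuit, so we fix the architecture first and let the target vary. The proofs for this section are in Appendix C.

**Definition 4.1 (Odds Rank).** *A rational model is a family of joints $\{p_\theta\}_{\theta\in\Theta}$, where $\Theta\subseteq\mathbb R^n$ is nonempty, open and semialgebraic, and each $p_\theta(x)$ is a rational function of $\theta$. Its odds rank $r_m$ is the rank of the subgroup of $\mathbb R(\theta)^\times/\mathbb R^\times$ generated by the odds $p_\theta(v\mid x_S)/p_\theta(1\mid x_S)$ of all queries $(i,S)\in\mathcal A_m$.*

**Theorem 4.2 (Exact Number of Weights).** *A log-free architecture that represents $p_\theta$ for a positive-measure set of $\theta\in\Theta$ has at least $r_m$ weights. Some log-free architecture with $r_m$ weights represents $p_\theta$ for all $\theta\in\Theta$.*

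We compute $r_m$ for two models, each parameterized by the free coordinates of its positive probability vectors $\lambda$ and $a_j(\cdot\mid c)$. The *two-product mixture* and the *naive Bayes* model are, respectively,
$$p_\theta(x)=\sum_{c=1}^2\lambda_c\prod_{j=1}^d a_j(x_j\mid c),\qquad\qquad p_\theta(x)=\lambda_{x_1}\prod_{j=2}^d a_j(x_j\mid x_1).$$

**Theorem 4.3 (Exponential Odds Ranks).**

*(a) For the two-product mixture, $r_m=\sum_{k=0}^{m-1}\binom dk(K^{d-k}-1)$. In particular, $r_d=(K+1)^d-2^d$. The same number of weights suffices to represent every joint.*

*(b) For naive Bayes, $r_1=(K-1)(1+K(d-1))$, and for $m\ge2$,*
$$r_m=(K-1)+(d-1)(K^2-1)+\sum_{k=0}^{m-2}\binom{d-1}{k}(K^{d-1-k}-1).$$

Table 1: Least number of weights of a log-free architecture when $K=2$.

| Model | Parameters | $m=1$ | $m=2$ | $m=d$ |
|---|---|---|---|---|
| Naive Bayes | $2d-1$ | $2d-1$ | $2^{d-1}+3(d-1)$ | $3^{d-1}-2^{d-1}+3d-2$ |
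| Two-product mixture | $2d+1$ | $2^d-1$ | $2^d-1+d(2^{d-1}-1)$ | $3^d-2^d$ |

The number in (a) counts one free function $h_R$, with $h_R(1_R)=0$, for each $R\in\mathcal R_m$. By Theorem 3.4 of Majid et al., this is the dimension of the space of tables that are path consistent within each $R$ separately. For this model, a log-free network can thus save weights through path consistency. It saves none through the swap equations, which link different sets $R$.

## 5 EXAMPLES

The following examples show why the main assumptions are needed.

**Logarithms remove both obstructions.** For either model in Table 1, generate $\lambda$ and the $a_j(\cdot\mid c)$ by softmaxes. Compute $p_\theta(v,x_S)$ by sums and products, and use its logarithm as the logit. This probabilistic circuit is consistent by design for $m=d$. It has one weight per model parameter and $O(dK^2)$ gates per query. Applying the same recipe to $p(x)\propto e^{w_x}$ attains every joint.

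**One mask imposes no limit.** For $m=1$, the logits $z_{i|-i}(x_i,x_{-i};w)=w_x$ are consistent by design and attain every joint.

**Two masks do not force parities.** Let $K=2$, let $d\ge4$ be even, and put $T(x)=|x_1+\dots+x_d|/2$ and $p_\eta\propto e^{\eta T}$. Flipping one coordinate changes $T$ by exactly $1$. Hence $p_\eta(x_{-j})\propto\exp(\eta\min_{x_j}T(x))$, and the family is flat for $m=2$. It contains the uniform distribution. For large $\eta$ all pairs of variables are correlated, so $p_\eta$ is not a parity product.

**Continuity is needed for claims about every weight.** A log-free circuit can test whether a table $w$ is consistent, using (5) below. It can then output $w$ if so and the zero table otherwise. This architecture attains every joint, but for $m\ge2$ it is uniform at almost every $w$.

**Exactness is needed for claims at every size.** On a bounded weight set, replace the logarithms in the first example by fine piecewise-linear interpolants. The result is log-free, and its tables are uniformly as close as desired to the consistent tables of that example.

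## 6 CONCLUSION

Once two positions can be masked, no continuous log-free softmax network that is consistent by design has more degrees of freedom than the independent model. Fitting such a network exactly to the conditionals of generic naive Bayes distributions takes exponentially many weights. An expressive architecture with guaranteed exact consistency must therefore leave this class, for example by using log-sum-exp units or by outputting probabilities directly. We leave open the classification of flat families for $K\ge3$, and the trade-off between size and approximate consistency.

# Supplementary Material

## A A TRANSCENDENCE LEMMA FOR LOG-FREE CIRCUITS

### A.1 Standard Facts

**Definable sets.** "Definable" refers to the Pfaffian closure of the real field. This structure defines exp, erf and all semialgebraic functions. It is o-minimal (Speissegger, 1999) and has the following properties.

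**(O1)** Given finitely many definable subsets of $\mathbb R^n$ and definable functions on $\mathbb R^n$, there is a finite partition of $\mathbb R^n$ into connected cells, each open or null, such that every given set is a union of cells and every given function is analytic on each open cell (Lion and Speissegger, 2000).

**(O2)** A definable family of nonempty sets has a definable choice function (van den Dries, 1998, Chapter 6).

**Differentials.** Let $U\subseteq\mathbb R^n$ be nonempty, open and connected, with coordinates $\theta$. Let $\mathcal M$ be the fraction field of the real analytic functions on $U$, and let $\partial_a=\partial/\partial\theta_a$. An element of $\mathcal M$ is constant if it is killed by every $\partial_a$, and in particular if it is algebraic over $\mathbb R$.

Let $\delta:\mathcal M\to\Omega$ be the universal $\mathbb R$-derivation into the Kähler differentials of $\mathcal M$. For a field $\mathbb R\subseteq L\subseteq\mathcal M$, let $\Omega(L)$ be the $\mathcal M$-span of $\delta L$. We use three facts (Ax, 1971; Rosenlicht, 1976).

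**(D1)** If $t$ is a transcendence basis of $L/\mathbb R$, then $\delta t$ is a basis of $\Omega(L)$. We have $\delta u\in\Omega(L)$ if and only if $u$ is algebraic over $L$. In that case the coordinates of $\delta u$ lie in $L(u)$.

**(D2)** Each $\partial_a$ induces an $\mathcal M$-linear functional $\iota_a$ on $\Omega$ with $\iota_a(\delta u)=\partial_au$. It also induces an additive map $\mathcal L_a:\Omega\to\Omega$ with $\mathcal L_a(u\,\delta v)=(\partial_au)\,\delta v+u\,\delta(\partial_av)$.

**(D3)** Let $\gamma_1,\dots,\gamma_k\in\mathbb R$ be linearly independent over $\mathbb Q$. If $\sum_j\gamma_j\,\delta u_j/u_j+\delta v\in\Omega(L)$, where $u_j\in\mathcal M^\times$ and $v\in\mathcal M$, then all $u_j$ and $v$ are algebraic over $L$ (Rosenlicht, 1976, Proposition 4).

### A.2 The Lemma

**Lemma A.1.** *Let $w:U\to\mathbb R^P$ be analytic. Suppose that every gate of a log-free architecture, evaluated at $w(\theta)$, is analytic on $U$. Let $y_1,\dots,y_N$ be integer combinations of the entries of $\ell_{w(\theta)}$ that are linearly independent over $\mathbb Q$ modulo constants. Then*
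$$\operatorname{trdeg}_{\mathbb R(\theta)}\mathbb R(\theta,w,e^{y_1},\dots,e^{y_N})\ge N.$$

*Proof.* Call this field $L_0$ and its transcendence degree over $\mathbb R(\theta)$ $\tau$. Suppose that $\tau<N$.

After rescaling, we may replace erf by $G(s)=\int_0^se^{-t^2}dt$. Before every gate $G(s)$, insert gates that compute $e^{-s^2}$. List all gate values $g_1,g_2,\dots$ in order of evaluation. Put $L_k=L_{k-1}(g_k)$, and let $E$ be the last of these fields.

Call gate $k$ *new* if $g_k$ is transcendental over $L_{k-1}$, and let $\nu$ be the number of new gates. Then $\operatorname{trdeg}_{\mathbb R}E=n+\tau+\nu$.

**Step 1: Semialgebraic gates are not new.** Let $g=\varphi(s)$, where $\varphi$ is semialgebraic and $s$ is a tuple of earlier values. The real Zariski closure $V$ of $s(U)$ has dimension $\operatorname{trdeg}_{\mathbb R}\mathbb R(s)$. The graph of $\varphi|_V$ is semialgebraic of the same dimension, and so is its Zariski closure (Bochnak et al., 1998, Section 2.8). This closure contains $(s,g)(U)$. Hence $g$ is algebraic over $\mathbb R(s)$.

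**Step 2: A linear relation with constant coefficients.** For analytic $s$, define
$$\alpha(s)=\frac{\delta e^s}{e^s}-\delta s,\qquad \beta(s)=\delta G(s)-e^{-s^2}\delta s-G(s)\,\alpha(-s^2).$$
By the chain rule, every $\iota_a$ kills both forms. Every $\mathcal L_a$ kills them too. Indeed, $\mathcal L_a\alpha(s)=\delta(\partial_ae^s/e^s)-\delta(\partial_as)=0$, and
$$\mathcal L_a\big(\delta G(s)-e^{-s^2}\delta s\big)=(\partial_as)\,\delta e^{-s^2}-(\partial_ae^{-s^2})\,\delta s=\big(\partial_aG(s)\big)\,\alpha(-s^2),$$
which cancels the contribution of the last term of $\beta(s)$.

For a new gate $k$ with input $s_k$, put $\omega_k=\alpha(s_k)$ if it is an exp gate and $\omega_k=\beta(s_k)$ if it is a $G$ gate. The $N+\nu$ forms $\alpha(y_j)$ and $\omega_k$ lie in $\Omega(E)\cap\bigcap_a\ker\iota_a$. Since $\iota_a(\delta\theta_b)=\mathbb I(a=b)$, this space has dimension $\tau+\nu$. The forms are therefore linearly dependent over $\mathcal M$.

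Choose a relation with as few nonzero coefficients as possible, one of them equal to $1$. Applying $\mathcal L_a$ differentiates the coefficients and gives a shorter relation, which must be trivial. So there are real numbers $c_j,b_k$, not all zero, such that $\sum_jc_j\alpha(y_j)+\sum_kb_k\omega_k=0$. With $u=\sum_jc_jy_j$, this reads
$$\delta u=\sum_jc_j\frac{\delta e^{y_j}}{e^{y_j}}+\sum_{k\text{ new}}b_k\omega_k.\tag{3}$$

**Step 3: All $b_k$ vanish.** Otherwise, take the largest $k$ with $b_k\ne0$. Write $L=L_{k-1}$, $b=b_k$, $g=g_k$ and $s=s_k$.

If $g=e^s$, then (3) gives $b\,\delta g/g-\delta u\in\Omega(L)$. By (D3), $g$ is algebraic over $L$, a contradiction.

If $g=G(s)$, put $v=u-bg$. Then (3) gives
$$\delta v=\xi-b\,g\,\alpha(-s^2),\tag{4}$$
where both $\xi$ and $\alpha(-s^2)$ are $L$-linear combinations of elements of $\delta L$. By (D1), $v$ is algebraic over $L$. In the basis of (D1), the forms $\delta v$, $\xi$ and $\alpha(-s^2)$ all have coordinates in $L(v)$. Since $g\notin L(v)$, equation (4) forces $\alpha(-s^2)=0$. By (D3) over $\mathbb R$, $s$ is constant. Then $g$ is constant, again a contradiction.

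**Step 4: All $c_j$ vanish.** Write $c_j=\sum_rn_{jr}\gamma_r$ with integers $n_{jr}$ and $\mathbb Q$-linearly independent reals $\gamma_r$. Put $u_r=\exp(\sum_jn_{jr}y_j)$. Now (3) says that $\delta u=\sum_r\gamma_r\,\delta u_r/u_r$. By (D3), each $u_r$ is constant. The independence of the $y_j$ modulo constants gives $n_{jr}=0$ for all $j$ and $r$.

Steps 3 and 4 contradict Step 2. □

## B PROOFS FOR CONSISTENCY BY DESIGN

### B.1 Proof of Theorem 3.3

*Proof.* For an arbitrary table $\ell$, define $h_{[d]}$ by the first formula in (1). Then $M_x=e^{h_{[d]}(x)}$ is a monomial in the entries of $e^\ell$. The only joint with which $\ell$ can be consistent is proportional to $M_x$. Hence $\ell$ is consistent if and only if
$$e^{\ell_{i|S}(v,x_S)}\sum_{x':\,x'_i=1,\ x'_S=x_S}M_{x'}\;=\sum_{x':\,x'_i=v,\ x'_S=x_S}M_{x'}\tag{5}$$
for all $(i,S)\in\mathcal A_m$, $v$ and $x_S$. These are polynomial equations in $e^\ell$.

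(a) The set of consistent weights is definable. By (O1), it is, up to a null set, a finite union of open cells on which all gates are analytic. Fix one such cell $U$.

Modulo constants, the entries of $\ell_w$ on $U$ generate a finitely generated torsion-free abelian group. Choose integer combinations $y_1,\dots,y_N$ of the entries that form a basis of this group. Then
$$\ell_w=\ell^0+A\,y(w)\qquad(w\in U)$$
for a constant table $\ell^0$ and an integer matrix $A$. Lemma A.1 with $\theta=w$ shows that $e^{y_1},\dots,e^{y_N}$ are algebraically independent over $\mathbb R$.

Substitute $\ell=\ell^0+A\eta$ into (5). Each equation states that a real Laurent polynomial vanishes at $(e^{\eta_1},\dots,e^{\eta_N})$. It holds for $\eta=y(w)$, so by algebraic independence the polynomial is zero. Thus $\ell^0+A\mathbb R^N$ is a flat family, and it contains $\ell_w$ for all $w\in U$.

(b) The set $W$ is a finite union of points and of images of open cubes under semialgebraic homeomorphisms (Bochnak et al., 1998, Section 2.3). A point gives a flat family of dimension zero. For a cube, extend the homeomorphism by zero and compose the architecture with it. The result is log-free. By (a), finitely many flat families contain its tables on a dense subset of the cube. Their union is closed, so by continuity it contains the tables on the whole cube.

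(c) One of the flat families contains $\ell_w$ for a subset of $W$ of positive measure. Its defining affine equations are analytic in $w$, so they hold on all of $W$. □

### B.2 Proof of Lemma 3.4

*Proof.* Put $\Lambda_{i|S}=\Lambda_{S\cup\{i\}}-\Lambda_S$. Dividing two instances of (2) gives
$$p_\eta(v\mid x_S)=p_0(v\mid x_S)\exp\big(\eta\cdot\Delta_{i|S}(v,x_S)-\Lambda_{i|S}(\eta)\big).\tag{6}$$
Summing over $v$ shows that the moment generating function of $\Delta_{i|S}(X_i,x_S)$ is $e^{\Lambda_{i|S}(\eta)}$. This function determines the law and does not depend on $x_S$. □

Since $p_0$ is positive, the set $\{\Delta_{i|S}(v,x_S):v\in[K]\}$ equals the support of $\mu_{i|S}$ for every $x_S$. We use this repeatedly below.

### B.3 Proof of Theorem 3.5

*Proof.* As $m\ge2$, Lemma 3.4 applies with $S=-i$. Let $E_i\subseteq\mathbb R^N$ be spanned by the differences of support points of $\mu_{i|-i}$. Then $\dim E_i\le K-1$.

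Suppose that $\eta$ is orthogonal to every $E_i$. By (6), $p_\eta(x_i\mid x_{-i})=p_0(x_i\mid x_{-i})$ for all $i$ and $x$. By (1), $p_\eta=p_0$, so $\eta=0$. Hence $\sum_iE_i=\mathbb R^N$, and $N\le d(K-1)$.

Now suppose that $N=d(K-1)$, and fix $i$. The space $H_i=(\sum_{j\ne i}E_j)^\perp$ has dimension $K-1$. For $\eta\in H_i$, the function $\eta\cdot T_{[d]}$ depends only on $x_i$, and it is constant only if $\eta=0$. So every function of $x_i$ arises in this way up to a constant.

Choose $\eta$ with $\eta\cdot T_{[d]}(x)=x_i+\text{const}$. Then $\eta\cdot\Delta_{i|-i}(v,x_{-i})=v-c(x_{-i})$ for some function $c$. Its law does not depend on $x_{-i}$. Comparing the smallest support points shows that $c$ is constant, and then $p_0(v\mid x_{-i})$ does not depend on $x_{-i}$.

This holds for each $i$, so $p_0$ is a product distribution. Since $p_0$ was an arbitrary member, the family lies in the flat family of all product distributions. The dimensions agree, so the two families coincide.

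Part (a) now follows from Theorem 3.3(b). For (b), Theorem 3.3(c) gives a single flat family, in which we take $p_0$ to be uniform. Lemma 3.4 then says that the multiset $\{\Delta_{i|S}(v,x_S)\}_{v\in[K]}$ does not depend on $x_S$. The claim follows from (6). □

### B.4 Proof of Theorem 3.7

*Proof.* We first classify flat families, then use connectedness, and finally give the construction. Write $x^i$ for $x$ with coordinate $i$ flipped, and $x^{ij}$ for $(x^i)^j$.

**Step 1: The effect of one flip.** Fix a flat family and put $F_\eta=\log p_\eta$. Let $I$ be the set of $i$ for which $\mu_{i|-i}$ has two support points, and let $Z=[d]\setminus I$. For $j\in Z$, the increment $\Delta_{j|-j}$ is constant, so $T_{[d]}$ does not depend on $x_j$.

For $i\in I$, let $\sigma_i(x)\in\{\pm1\}$ record which of the two support points equals $\Delta_{i|-i}(x)$. Then $\sigma_i(x^i)=-\sigma_i(x)$. Moreover, $p_0(x_i\mid x_{-i})$ is the $\mu_{i|-i}$-mass of that point. By (6),
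$$F_\eta(x)-F_\eta(x^i)=2J_i(\eta)\,\sigma_i(x)\tag{7}$$
for a nonconstant affine function $J_i$.

**Step 2: Each $\sigma_i$ is a parity up to sign.** For $i\in I$ and $j\ne i$, equation (7) gives
$$F_\eta(x)-F_\eta(x^i)-F_\eta(x^j)+F_\eta(x^{ij})=2J_i(\eta)\big(\sigma_i(x)-\sigma_i(x^j)\big).\tag{8}$$
If $j\in Z$, the left side does not depend on $\eta$. Hence $\sigma_i(x^j)=\sigma_i(x)$.

Let $j\in I$ and $S=[d]\setminus\{i,j\}$. The sign $\sigma_i(x)\sigma_i(x^j)$ is unchanged by flipping $x_i$ or $x_j$, so it depends only on $x_S$. Fix $x_S$. There are two cases.

- **The sign is $+1$.** By (7), $p_\eta(x_i\mid x_j,x_S)$ does not depend on $x_j$. So $p_\eta(x_i\mid x_S)$ has log-odds $\pm2J_i(\eta)$, which varies with $\eta$.
- **The sign is $-1$.** The left side of (8) is symmetric in $i$ and $j$, and it is not identically zero. Hence $\sigma_j(x^i)=-\sigma_j(x)$ and $J_i(\eta)\sigma_i(x)=J_j(\eta)\sigma_j(x)$. It follows that $F_\eta(x)-F_\eta(x^{ij})=2J_i(\eta)\sigma_i(x)+2J_j(\eta)\sigma_j(x^i)=0$. So $p_\eta(x_i\mid x_S)=1/2$ for all $\eta$.

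Since $m\ge3$, Lemma 3.4 applies to $(i,S)$. By (6), $p_\eta(x_i\mid x_S)$ varies with $\eta$ exactly when $\mu_{i|S}$ has two support points. This condition does not involve $x_S$, so the same case occurs for every $x_S$.

Thus each flip either always preserves $\sigma_i$ or always negates it. Consequently $\sigma_i=\pm\chi_{B_i}$ for a set $B_i$ with $i\in B_i\subseteq I$.

**Step 3: The form of a flat family.** Expand $F_\eta=\sum_B\widehat F_\eta(B)\chi_B$. By (7), the only term that contains a given $i\in I$ is $\pm J_i(\eta)\chi_{B_i}$. Choosing $\eta$ with $J_i(\eta)\ne0$ shows that $B_j=B_i$ for all $j\in B_i$. The distinct sets $B_i$ therefore partition $I$.

The other nonconstant terms involve only $x_Z$. They do not depend on $\eta$, because $T_{[d]}$ does not depend on $x_Z$. A distribution on $\{\pm1\}^B$ proportional to $e^{J\chi_B}$ is a noisy parity. Hence the whole family lies in $\mathcal P(Z,q)$ for one $q$.

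**Step 4: One pair $(Z,q)$ serves for all weights.** If a joint factorizes over each of two partitions, then it factorizes over their common refinement. Every joint $p$ therefore has a unique finest partition into independent blocks. Define its *core* to be $(Z^*,q^*)$, where $Z^*$ is the union of those blocks whose marginals are not noisy parities, and $q^*$ is the marginal on $Z^*$. Then $p\in\mathcal P(Z^*,q^*)$.

Every nonempty marginal of a noisy parity is a noisy parity. So all members of $\mathcal P(Z,q)$ have the same core, namely that of $q$. By Step 3, the core is constant on each flat family.

By Theorem 3.3(b) and continuity, $W$ is covered by finitely many relatively closed sets, on each of which the core of $p_w$ is constant. Since $W$ is connected, the core is constant on $W$. This proves the first assertion.

**Step 5: The converse.** Take one weight $w_B$ for every nonempty $B\subseteq[d]\setminus Z$. Let $t_B$ be the maximum of $|w_{B'}|$ over the sets $B'\ne B$ that meet $B$, with $t_B=0$ if there are none. Put
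$$J_B=\operatorname{ReLU}(w_B-t_B)-\operatorname{ReLU}(-w_B-t_B).$$
We have $J_B\ne0$ only if $|w_B|>t_B$, so the sets with $J_B\neq0$ are pairwise disjoint. If the sets with $w_B\ne0$ are already pairwise disjoint, then $J=w$. The joints $p_w\propto q(x_Z)\exp(\sum_BJ_B\chi_B)$ therefore range over exactly $\mathcal P(Z,q)$.

Proper marginals of a noisy parity are uniform. So for $i\notin Z$, the conditionals of $p_w$ have the logits
$$z_{i|S}(v,x_S;w)=v\sum_{B:\ i\in B\subseteq (S\cup\{i\})\setminus Z}J_B\,\chi_{B\setminus\{i\}}(x).$$
For $i\in Z$, they have the constant logits $\log q(v\mid x_{S\cap Z})$. ReLU circuits in $w$ compute all of these. □

### B.5 Proof of Corollary 3.8

*Proof.* The joint $p_w$ is a parity product. Two variables are dependent under it only if they form a block of size two. So $X_2$ is independent of $X_j$ for some $j\in\{1,3\}$. With $\varepsilon=d_{\rm TV}(p,p_w)$, we obtain
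$$\rho-2\varepsilon\le\mathbb E_{p_w}[X_2X_j]=\mathbb E_{p_w}[X_2]\,\mathbb E_{p_w}[X_j]\le|\mathbb E_{p_w}[X_2]|\le2\varepsilon.\qquad\square$$

## C PROOFS FOR CONSISTENCY AT FITTED WEIGHTS

### C.1 Proof of Theorem 4.2

*Proof.* An integer combination of the entries of $\ell(p_\theta)$ is the logarithm of a rational function. If it is constant on a nonempty open subset of $\Theta$, it is constant on all of $\Theta$. So on every such subset, $r_m$ is the dimension of the $\mathbb Q$-span of the entries modulo constants. Choose entries $y_1,\dots,y_{r_m}$ that form a basis of this span.

For the upper bound, write $\ell(p_\theta)=\ell^0+Ay(\theta)$ with constant $\ell^0$ and $A$. The architecture $\ell_w=\ell^0+Aw$ has $r_m$ weights and represents every $p_\theta$.

For the lower bound, consider the set of $\theta$ for which $p_\theta$ is represented. It is definable and has positive measure. By (O2), there is a definable map $w(\theta)$ on this set with $\ell_{w(\theta)}=\ell(p_\theta)$. By (O1), the set contains an open cell $U$ on which $w(\theta)$ and all gate values are analytic. Each $e^{y_j}$ belongs to $\mathbb R(\theta)$. Lemma A.1 therefore gives
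$$r_m\le\operatorname{trdeg}_{\mathbb R(\theta)}\mathbb R(\theta,w)\le P.\qquad\square$$

### C.2 Proof of Theorem 4.3

*Proof.* By (1), $r_m$ is the dimension of the $\mathbb Q$-span, modulo constants, of the functions $h_R(x_R)$ with $R\in\mathcal R_m$.

For $\kappa\ge2$ components and nonempty $R$, define
$$Q_{x_R}=\sum_{c=1}^{\kappa}\lambda_cA_c=A_\kappa+\sum_{c<\kappa}\lambda_c(A_c-A_\kappa),\qquad A_c=\prod_{j\in R}a_j(x_j\mid c).$$
This is a polynomial in the free coordinates $\lambda_c$ for $c<\kappa$ and $a_j(v\mid c)$ for $v<K$.

We claim that $Q_{x_R}$ is irreducible. It has degree one in $\lambda$, so in any factorization into two factors, one is free of $\lambda$. That factor divides every $A_c$. The $A_c$ involve disjoint sets of variables, so the factor is constant.

Setting $\lambda_c=0$ for all $c<\kappa$ leaves $A_\kappa$, whose linear factors determine $R$ and $x_R$. Hence the polynomials $Q_{x_R}$ are pairwise non-proportional. None is proportional to any of the affine forms $\lambda_c$ or $a_j(v\mid c)$, and these forms are also pairwise non-proportional. By unique factorization, the logarithms of all these polynomials are linearly independent over $\mathbb Q$ modulo constants.

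(a) With $\kappa=2$, we have $h_R(x_R)=\log Q_{x_R}-\log Q_{1_R}$. These functions are independent as $R$ ranges over $\mathcal R_m$ and $x_R$ over the assignments other than $1_R$. Hence $r_m=\sum_{R\in\mathcal R_m}(K^{|R|}-1)$, which is the stated sum. The binomial theorem gives $r_d$. To represent every joint, use the values $h_R(x_R)$ as weights and the second formula in (1) as the logits.

(b) Put $u_c=\log(\lambda_c/\lambda_1)$ and $u_{j,v,c}=\log\big(a_j(v\mid c)/a_j(1\mid1)\big)$. If $1\in R$, then
$$h_R(x_R)=u_{x_1}+\sum_{j\in R\setminus\{1\}}u_{j,x_j,x_1}.$$

For $m=1$, only $R=[d]$ occurs. A basis of the span consists of the functions $u_{j,v,c}-u_{j,1,c}$ with $v\ne1$ and the functions $u_c+\sum_{j\ge2}u_{j,1,c}$ with $c\ne1$. This gives $r_1=(d-1)K(K-1)+K-1$.

For $m\ge2$, the span contains $h_{[d]}(x)-h_{-j}(x_{-j})=u_{j,x_j,x_1}$ for every $j\ge2$, and hence also every $u_c$. The sets $R$ containing $1$ therefore contribute exactly $(K-1)+(d-1)(K^2-1)$ dimensions.

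If $1\notin R$, then $h_R(x_R)=\log Q_{x_R}-\log Q_{1_R}$ with $\kappa=K$. Each such $R$ contributes $K^{|R|}-1$ further dimensions. These sets are obtained by deleting $k\le m-2$ of the $d-1$ feature positions, which gives the stated sum. □
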